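\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathscr D}
\newcommand{\Ne}{\mathscr N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H^\alpha_\infty}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\per}{\mathrm{per}}

\title{Physics-informed kernel learning without well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed kernel learning (PIKL) turns a linear partial differential equation and a sample of boundary values into an estimate of the solution, whether or not the boundary value problem is well posed. We prove that this recipe succeeds for almost every real second-order operator with constant coefficients, and for almost every member of any strictly monotone pencil of symmetric second-order operators with Lipschitz coefficients. The equation may be hyperbolic, ultrahyperbolic, or of mixed type. On any bounded Lipschitz domain of $\R^d$, for solutions in $H^s$ with $s\geqslant d\geqslant 2$ and with enough Fourier modes, $n$ noisy boundary values give an interior mean squared error of order $n^{-s/(s+d-1/2)}$, up to logarithms. On smooth domains and their products, the rate improves to $n^{-s/(s+d-1)}$. This exponent is minimax optimal for almost every non-elliptic diagonal operator on the cube. We also bound the Hausdorff dimension of the exceptional parameters of a pencil. As a consequence, the Dirichlet problem for the wave equation is conditionally H\"older stable on every bounded Lipschitz domain, outside a set of wave speeds of Hausdorff dimension zero.
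\end{abstract}

\section{Introduction}

\paragraph{Physics-informed PDE solving.}
A large part of the appeal of physics-informed learning \citep{raissi} is that a single algorithm accepts any partial differential equation (PDE) on any domain. One samples the values of the solution on the boundary, penalizes the residual of the equation inside, and minimizes. For linear equations, the PIKL estimator of \citet{pikl} carries out this minimization exactly, in a Fourier basis. These authors observe that it can be more accurate than classical schemes when the boundary data of a wave equation are noisy, and they leave open its standing relative to traditional solvers. Their risk bound does not cover this use of the method, because it requires a design with a bounded density on the domain.

\paragraph{Noisy boundary setting.}
Let $\Omega\subseteq\R^d$ be a bounded domain with boundary $\Gamma$, and let $f^\star$ solve a second-order equation $\D(f^\star)=0$ in $\Omega$. For evolution equations, $\Omega$ is a region of space-time. We observe $n$ independent copies of $(X,Y)$, where
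\[
Y=f^\star(X)+\varepsilon,\qquad X\in\Gamma,
\]
and we wish to estimate $f^\star$ in $L^2(\Omega)$. The error is thus measured where there are no data.

For the wave equation, such observations differ from those a time-marching scheme needs, since they contain no initial velocity. \citet{pikl} encode the velocity through values on a second time slice $t=1/n$, but this device fails if the slice is noisy. Indeed, $u(t,x)=\sin(2\pi t)\sin(\pi x)$ solves their equation $\partial_t^2u=4\partial_x^2u$, vanishes on the boundary of the unit square, and is $O(1/n)$ on the slice. Hence $n$ values with Gaussian noise cannot separate $f^\star$ from $f^\star+u$. What boundary sensors of values really supply is Dirichlet data, and the Dirichlet problem for the wave equation has been a standard example of an ill-posed problem since Hadamard. We ask whether physics-informed learning can nevertheless be trusted on such data.

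\paragraph{Guarantees for physics-informed estimators.}
With interior data, the risk is controlled by an effective dimension \citep{kernel}. \citet{minimax} finds the minimax rates for classes of elliptic and hyperbolic equations, which for exact physics are the Sobolev rates in dimension $d-1$, up to logarithms. Kernel methods that combine samples of $f^\star$ and of $\D(f^\star)$ are studied by \citet{piks} and \citet{fast}. When the goal is to solve a PDE, error analyses turn a small loss into a small error by means of a stability estimate, which is either assumed or taken from the theory of the particular problem \citep{batlle,mishra,shin}. In our setting, this estimate is the missing ingredient.

\paragraph{The ill-posed Dirichlet problem.}
On a rectangle, the Dirichlet problem for the vibrating string depends on the arithmetic of the wave speed \citep{bourgin,papi}. Similar small divisors arise, and have been estimated for almost every parameter, in other geometries where the variables separate \citep{ptashnyk,bdkl}. See also \citet{snapshot} for waves observed at two or three times. On convex planar domains, the problem reduces to the dynamics of a circle map \citep{john,arnold}, and precise results are available when this map is Morse--Smale \citep{dwz} or has a Diophantine rotation number \citep{cdvli}. On a general domain, the self-adjointness of the associated Poincar\'e operator \citep[see][]{ralston} gives uniqueness outside a countable set of speeds. We know of no earlier rate of stability or of estimation that covers general domains in every dimension.

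\paragraph{Contributions.}
We consider pencils of operators
\begin{equation}
\D_\theta(f)=\dv\big((A-\theta B)\nabla f\big)+qf,
\label{eq:pencil}
\end{equation}
where $A$ and $B$ are Lipschitz fields of real symmetric matrices, $B$ is uniformly positive definite, and $q$ is real and bounded. The signature of $A$ is arbitrary and may vary over $\Omega$. For $f^\star\in H^s(\Omega)$ with $s\geqslant d\geqslant2$, a design density bounded below on $\Gamma$, and enough Fourier modes, we prove the following, up to logarithmic factors.
\begin{itemize}
\item For almost every $\theta$, PIKL converges at rate $n^{-s/(s+d-1/2)}$ on any bounded Lipschitz domain, and at rate $n^{-s/(s+d-1)}$ on smooth domains and their products (Theorem~\ref{thm:rate}). The weights $\lambda_n=1/n$ and $\mu_n=1$ work in all cases. The same rates hold for almost every real second-order operator with constant coefficients (Corollary~\ref{cor:const}).
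\item On smooth domains and their products, for each $\tau\geqslant d-1$, the rate $n^{-s/(s+\tau)}$ holds outside a set of parameters of Hausdorff dimension at most $d/(\tau+1)$. On any Lipschitz domain, the Dirichlet problem is conditionally H\"older stable outside a set of dimension zero (Corollary~\ref{cor:stab}).
\item On the cube, for almost every non-elliptic diagonal operator, no estimator beats $n^{-s/(s+d-1)}$. The dimension $d/(\tau+1)$ cannot be lowered there either (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds use neither separation of variables nor ray dynamics. They follow from a count of near-resonances across all the equations of the pencil at once.

\section{The PIKL estimator with boundary data}
\label{sec:estimator}

Throughout, $s\geqslant d\geqslant2$ are integers, $\Omega\subseteq[-L,L]^d$ is a connected Lipschitz domain, and all functions are real-valued. We write $\|\cdot\|$, $\|\cdot\|_\Gamma$, and $\|\cdot\|_{H^j}$ for the norms of $L^2(\Omega)$, $L^2(\Gamma)$, and $H^j(\Omega)$. The law of $X$ has a density with respect to the surface measure of $\Gamma$, bounded below by some $p_0>0$. The noise satisfies $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\leqslant\sigma^2$.

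\paragraph{The estimator.}
Let $H_\infty=H^s_\per([-2L,2L]^d)$ be the periodic Sobolev space, with norm $\|\cdot\|_\per$. Let $H_m$ be its subspace of trigonometric polynomials with frequencies $\|k\|_\infty\leqslant m$. The PIKL estimator with weights $\lambda_n=\lambda$ and $\mu_n=1$ is
\begin{equation}
\hat f_n=\mathop{\mathrm{argmin}}_{f\in H_m}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|_\per^2+\|\D(f)\|^2.
\label{eq:pikl}
\end{equation}
We call $m$ \emph{admissible} if $m=\infty$, or if $s\geqslant3$ and $m\geqslant n^{1/(2s-\max(d,4))}$. For finite $m$, computing $\hat f_n$ amounts to solving one linear system of size $(2m+1)^d$.

\paragraph{An effective dimension for interior prediction.}
The usual effective dimension controls the error on the support of the design, which here is $\Gamma$. We need a variant that weighs interior values against boundary information.

\begin{defi}[Interior effective dimension]
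For $\lambda\in(0,1]$ and $u\in H^s(\Omega)$, let
\[
\mathcal E(u)=\|u\|_\Gamma^2+\|\D(u)\|^2+\lambda\|u\|_{H^s}^2
\qquad\text{and}\qquad
\Ne_\D(\lambda)=\int_\Omega\ \sup_{u\neq0}\frac{u(x)^2}{\mathcal E(u)}\,dx .
\]
\end{defi}

This quantity is finite by the Sobolev embedding, and it is nonincreasing in $\lambda$. By Parseval's identity, it equals $\sum_k\|e_k\|^2$ for any $\mathcal E$-orthonormal basis $(e_k)$ of $H^s(\Omega)$.

\begin{prop}[Interior risk bound]
\label{prop:oracle}
Let $\D$ be a linear operator of order at most two with bounded coefficients. If $\lambda\in[1/n,1]$ and $m$ is admissible, then for all $f^\star\in H^s(\Omega)$,
\[
\E\|\hat f_n-f^\star\|^2\leqslant C\big(1+\Ne_\D(\lambda)\big)\Big(\lambda\|f^\star\|_{H^s}^2+\|\D(f^\star)\|^2+\frac{\sigma^2}{n}\Big).
\]
The constant $C$ depends only on $\Omega$, $L$, $s$, $p_0$, and a bound on the coefficients of $\D$.
\end{prop}

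Here the effective dimension multiplies the bias as well as the variance. The trivial bound $\Ne_\D(\lambda)\leqslant C/\lambda$ therefore gives no convergence at all. This bound is of the right order whenever a nonzero solution in $H^s(\Omega)$ vanishes on $\Gamma$.

\section{The PIKL estimator on ill-posed problems}

Fix a pencil \eqref{eq:pencil} and a compact interval $I$ of parameters, and write $\Ne_\theta$ for $\Ne_{\D_\theta}$. We call $\Omega$ \emph{regular} if it is a Cartesian product of one or more bounded $C^\infty$ domains, intervals included. Smooth domains, cubes, and cylinders with a smooth base are regular.

For $\alpha\in(0,1]$ and $Z\subseteq\R$, let $\Hc(Z)$ be the infimum of $\sum_j|I_j|^\alpha$ over countable covers of $Z$ by intervals $I_j$. It vanishes exactly when the $\alpha$-dimensional Hausdorff measure of $Z$ does, and for $\alpha=1$ it is the Lebesgue outer measure. We set $\ell=\log(e/\lambda)$ and
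\begin{equation}
\tau=\frac d\alpha-1+\beta,\qquad\text{where }\beta=0\text{ if $\Omega$ is regular, and }\beta=\tfrac12\text{ otherwise.}
\label{eq:tau}
\end{equation}

\subsection{The effective dimension of almost every equation}

\begin{theorem}[Effective dimension along a pencil]
\label{thm:dim}
Let $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $\lambda\in(0,1]$ and $z\in[1,1/\lambda]$,
\[
\Hc\Big(\big\{\theta\in I:\ \Ne_\theta(\lambda)>Cz\ell\,\lambda^{-\tau/(s+\tau)}\big\}\Big)\leqslant C\ell^4z^{-\alpha/2}.
\]
\item[(ii)] There is a set $Z_\alpha$ with $\Hc(Z_\alpha)=0$ such that, for every $\theta\in I\setminus Z_\alpha$ and some $C_\theta<\infty$,
\[
\forall\lambda\in(0,1],\qquad \Ne_\theta(\lambda)\leqslant C_\theta\,\lambda^{-\tau/(s+\tau)}\ell^{13/\alpha}.
\]
\end{itemize}
\end{theorem}

We have not tried to optimize the powers of $\ell$.

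\paragraph{Where the exponent comes from.}
The proof is in Appendix~\ref{app:upper}, and we outline it here for regular domains. Say that $\theta$ is nearly resonant if $\D_\theta$ has an approximate solution of unit norm and frequency about $J$ whose boundary values have size $\rho\ll1$. Green's formula shows that such functions are almost orthogonal once their parameters are about $\rho/J$ apart. This step needs a bound on the boundary flux. A Rellich identity provides it, even where $\Gamma$ is characteristic. There is room for only about $J^d$ almost orthogonal functions of frequency $J$, so the nearly resonant parameters have total length about $\rho J^{d-1}$. For most $\theta$, the boundary values of a solution of frequency $J$ are therefore at least about $J^{1-d}$ times its norm. Counting with multiplicities bounds the whole trace $\Ne_\theta(\lambda)$.

\begin{remark}[Related ideas]
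Averaging an eigenvalue count over a monotone parameter goes back to \citet{wegner}. Good behavior of resolvents at most energies is a classical theme of scattering theory \citep{birman}, and \citet{lsw} obtain polynomial bounds of this kind for the Helmholtz equation. The identities of Green and \citet{rellich} are familiar tools in the study of near-resonances of the Laplacian \citep[see][]{barnett}. Unlike the Helmholtz problem, ours is not elliptic, and its resonant parameters can be dense.
\end{remark}

\subsection{Convergence rates and stability}

Inserting Theorem~\ref{thm:dim}(ii) into Proposition~\ref{prop:oracle} gives our main result.

\begin{theorem}[Convergence from noisy boundary values]
\label{thm:rate}
Let $\alpha\in(0,1]$ and $\theta\in I\setminus Z_\alpha$. There is $C_\theta<\infty$ such that, for all $n\geqslant1$, $\lambda\in[1/n,1]$, admissible $m$, and $f^\star\in H^s(\Omega)$ with $\|\D_\theta(f^\star)\|^2\leqslant\lambda\|f^\star\|^2_{H^s}$, the estimator \eqref{eq:pikl} satisfies
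\[
\E\|\hat f_n-f^\star\|^2\leqslant C_\theta\big(\|f^\star\|_{H^s}^2+\sigma^2\big)\lambda^{s/(s+\tau)}\ell^{13/\alpha}.
\]
In particular, for Lebesgue-almost every $\theta$, if $\D_\theta(f^\star)=0$ and $\lambda=1/n$, then
\begin{equation}
\E\|\hat f_n-f^\star\|^2\leqslant C_\theta\big(\|f^\star\|_{H^s}^2+\sigma^2\big)\,n^{-s/(s+d-1+\beta)}\log^{13}(en).
\label{eq:rate}
\end{equation}
\end{theorem}

The exceptional set does not depend on $f^\star$, the design, or the noise. The first bound allows for modeling error, and Theorem~\ref{thm:dim}(i) bounds the proportion of bad parameters at a given sample size. When the coefficients are constant, first-order terms can be added as well.

\begin{cor}[Almost every constant-coefficient equation]
\label{cor:const}
Fix $\Omega$. For Lebesgue-almost every triple $(A,v,c)$, with $A$ a real symmetric matrix, $v\in\R^d$, and $c\in\R$, the bound \eqref{eq:rate} holds for the solutions of $\D(f)=\dv(A\nabla f)+v\cdot\nabla f+cf=0$, with a constant depending on $\D$.
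\end{cor}

Theorem~\ref{thm:dim} also has a purely analytic consequence.

\begin{cor}[H\"older stability of the Dirichlet problem]
\label{cor:stab}
Let $\alpha\in(0,1]$, $\theta\in I\setminus Z_\alpha$, and $\delta\in(0,1]$. If $\|u\|_{H^s}\leqslant1$ and $\|u\|_\Gamma+\|\D_\theta(u)\|\leqslant\delta$, then
\[
\|u\|\leqslant C_\theta\,\delta^{s/(s+\tau)}\log^{7/\alpha}(e/\delta).
\]
Such an estimate holds with some positive exponent for all $\theta$ outside a set of Hausdorff dimension zero.
\end{cor}

\begin{proof}
With $\lambda=\delta^2$, we have $\|u\|^2\leqslant\Ne_\theta(\lambda)\mathcal E(u)\leqslant2\delta^2\Ne_\theta(\delta^2)$. For the last claim, the exceptional set is $\bigcap_{j\geqslant1}Z_{1/j}$.
\end{proof}

\paragraph{Wave equation in a heterogeneous medium.}
Let $g(x)$ be Lipschitz, symmetric, and uniformly positive definite. The operator $\partial_t^2-c^2\dv_x(g\nabla_x)$ equals $(1+c^2)\D_\theta$, with $A=\mathrm{diag}(1,0)$, $B=\mathrm{diag}(1,g)$, $q=0$, and $\theta=c^2/(1+c^2)$. Multiplying an operator by a nonzero constant changes $\Ne$ by a bounded factor. Our results therefore hold for almost every speed $c$, on any Lipschitz region of space-time, with no condition on the rays. On a cylinder, the data are noisy displacements at the initial time, at the final time, and on the lateral wall.

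\paragraph{Equations with no time direction.}
The choice $A=\mathrm{diag}(0,1)$, $B=\Id$ gives the Poincar\'e equation for the stream function of internal waves in a planar tank, $\theta$ being the squared frequency. The choice $A=\mathrm{diag}(x_2,1)$, $B=\Id$ gives Tricomi equations, which change type across the line $x_2=\theta$. Ultrahyperbolic equations are covered in the same way. In all these cases, \eqref{eq:pikl} is used without modification.

\section{Lower bounds: The price of ill-posedness}

On a regular domain, \eqref{eq:rate} is the Sobolev rate in dimension $2(d-1)$, which is twice the dimension found by \citet{minimax} for interior data. We now show that this doubling cannot be avoided in general.

Let $\Omega=(0,1)^d$, let $X$ be uniform on $\Gamma$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Let $U$ be the set of $a\in\R^d$ whose coordinates are nonzero and not all of the same sign. For $a\in U$, the minimax risk is
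\[
\mathscr M_n(a)=\inf_{\hat f}\ \sup\Big\{\E\|\hat f-f^\star\|^2:\ \|f^\star\|_{H^s}\leqslant1,\ \sum_{i=1}^da_i\partial_i^2f^\star=0\Big\}.
\]
We write $\mathbf 1=(1,\dots,1)$, so that $a-\theta\mathbf 1$ describes the pencil with $A=\mathrm{diag}(a)$, $B=\Id$, and $q=0$.

\begin{theorem}[Optimality of the exponents]
\label{thm:lower}\hfill
\begin{itemize}
\item[(i)] For almost every $a\in U$, and for every $a\in U$ if $d=2$, there is $c_a>0$ such that, for all large $n$,
\[
\mathscr M_n(a)\geqslant c_a\,(n\log^4n)^{-s/(s+d-1)}.
\]
\item[(ii)] Let $\alpha\in(0,1)$ and $\tau=d/\alpha-1$. For almost every $a\in\R^d$, the set of $\theta$ such that $a-\theta\mathbf 1\in U$ and
\[
\limsup_{n\to\infty}\ (n\log^{6/\alpha}n)^{s/(s+\tau)}\,\mathscr M_n(a-\theta\mathbf 1)>0
\]
has infinite $\alpha$-dimensional Hausdorff measure.
\end{itemize}
\end{theorem}

The bound \eqref{eq:rate} holds on the cube for almost every diagonal operator (see Appendix~\ref{app:const}). Thus PIKL is minimax optimal, up to logarithms, for almost every $a\in U$. Part (ii) shows that the relation between $\tau$ and $\alpha$ in \eqref{eq:tau} is also optimal over the class of regular domains.

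\section{Conclusion and future directions}

\paragraph{Conclusion.}
Within the classes considered here, the PIKL solver does not need a well-posed boundary value problem. For almost every equation, it recovers the solution from noisy boundary values at a polynomial rate, with weights that depend on neither the equation nor the domain. On regular domains, the exponents are never worse than those forced by small divisors on the cube.

\paragraph{Limitations and open questions.}
Our upper bounds do not certify a given parameter. Some exceptions are unavoidable, as the speed $c=2$ on the unit square shows. The lower bounds concern the cube, and particular equations or domains may allow faster rates. We do not know whether the loss $\beta=1/2$ on Lipschitz domains is necessary. Smoothness $s<d$, general variable first-order terms, and nonlinear equations are not covered.

\appendix

\section{Tools from functional analysis}

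In Appendices A and B, the constants $c,C>0$ may depend on $\Omega$, $L$, $s$, $p_0$, $\alpha$, $I$, and the coefficients. They never depend on $\lambda$, $n$, $m$, or $\theta\in I$. We write $\bar u$ for the average of $u$ over $\Gamma$, $\nu$ for the outer normal, and $\nabla_\Gamma$ for the tangential gradient.

\subsection{Sobolev spaces}

We use the following standard facts on bounded connected Lipschitz domains \citep[see][Chapter 1, for extensions and traces]{grisvard}.
\begin{itemize}
\item[(S1)] There is a bounded extension operator $H^s(\Omega)\to H_\infty$. Moreover, $\|u\|_{H^j}\leqslant C\|u\|^{1-j/s}\|u\|_{H^s}^{j/s}$ for $0\leqslant j\leqslant s$.
\item[(S2)] For $j\geqslant1$, the $k$-th largest eigenvalue of the form $\|\cdot\|^2$ relative to $\|\cdot\|^2_{H^j}$ is at most $Ck^{-2j/d}$. This follows by extension and Fourier truncation.
\item[(S3)] For $u\in H^1(\Omega)$, one has $\|u\|_\Gamma^2\leqslant C\|u\|\,\|u\|_{H^1}$ and $\|u-\bar u\|\leqslant C\|\nabla u\|$.
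\item[(S4)] If $\Omega$ is regular, then $\|\nabla_\Gamma u\|_\Gamma\leqslant C\|u\|_\Gamma^{1-\gamma}\|u\|_{H^s}^{\gamma}$, with $\gamma=1/(s-\frac12)$. This follows on each face from the trace theorem and interpolation between $L^2$ and $H^{s-1/2}$.
\end{itemize}

\subsection{Two operator inequalities}

\begin{theorem}[Hilbert's inequality; \citealp{mv}]
\label{thm:mv}
Let $\theta_1,\dots,\theta_p$ be $\eta$-separated real numbers, meaning that $|\theta_i-\theta_j|\geqslant\eta>0$ for $i\neq j$. The matrix with zero diagonal and off-diagonal entries $(\theta_i-\theta_j)^{-1}$ has operator norm at most $\pi/\eta$.
\end{theorem}

Expanding in an orthonormal basis, we deduce that, for vectors $x_i,y_i$ in a Hilbert space,
\begin{equation}
\Big|\sum_{i\neq j}\frac{\langle x_i,y_j\rangle}{\theta_i-\theta_j}\Big|\leqslant\frac\pi\eta\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_i\|y_i\|^2\Big)^{1/2}.
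\label{eq:mv}
\end{equation}

Inequalities of the next type appear in \citet{mourtada} and \citet{pathak}. We include a proof.

\begin{lem}[Expected inverse]
\label{lem:inverse}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ vectors of norm at most $\kappa$ in a separable Hilbert space, and let $\hat M=\Id+\sum_i\zeta_i\otimes\zeta_i$. Then $\E(\hat M^{-1})\preceq(1+\kappa^2)(\E\hat M)^{-1}$.
\end{lem}

\begin{proof}
Let $\Sigma=\E(\zeta_1\otimes\zeta_1)/(1+\kappa^2)$. For a deterministic $M\succeq\Id$, the Sherman--Morrison formula and the bound $\langle\zeta_1,M^{-1}\zeta_1\rangle\leqslant\kappa^2$ give
\[
\E\big[(M+\zeta_1\otimes\zeta_1)^{-1}\big]\preceq M^{-1}-M^{-1}\Sigma M^{-1}\preceq(M+\Sigma)^{-1}.
\]
The last step is the inequality $1-y\leqslant(1+y)^{-1}$ applied to $M^{-1/2}\Sigma M^{-1/2}$. Integrating $\zeta_n,\dots,\zeta_1$ one at a time, we obtain $\E(\hat M^{-1})\preceq(\Id+n\Sigma)^{-1}\preceq(1+\kappa^2)(\E\hat M)^{-1}$.
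\end{proof}

\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:oracle}}

Equip $H_m$ with the squared norm $\lambda\|f\|_\per^2+\|\D(f)\|^2$, and let $k_x\in H_m$ represent evaluation at $x$. The Sobolev embedding $\sup|f|\leqslant\kappa\|f\|_\per$ gives $\langle k_x,k_x\rangle\leqslant\kappa^2/\lambda\leqslant\kappa^2n$. Set
\[
\hat M=\Id+\frac1n\sum_{i=1}^nk_{X_i}\otimes k_{X_i},\qquad M=\E\hat M,\qquad \hat V=\int_\Omega\langle k_x,\hat M^{-1}k_x\rangle\,dx.
\]
We have $\langle k_x,M^{-1}k_x\rangle=\sup_ff(x)^2/\langle f,Mf\rangle$ and $\langle f,Mf\rangle\geqslant c\,\mathcal E(f|_\Omega)$. Lemma~\ref{lem:inverse} therefore yields $\E\hat V\leqslant C\Ne_\D(\lambda)$.

Write $\hat f_n=f_0+\xi$, where $\xi=n^{-1}\sum_i\varepsilon_i\hat M^{-1}k_{X_i}$ and $f_0$ minimizes the objective $\mathcal J$ obtained from \eqref{eq:pikl} by replacing $Y_i$ with $f^\star(X_i)$. For the noise term,
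\[
\E\big(\xi(x)^2\mid X_1,\dots,X_n\big)\leqslant\frac{\sigma^2}{n^2}\sum_i\langle\hat M^{-1}k_x,k_{X_i}\rangle^2\leqslant\frac{\sigma^2}n\langle k_x,\hat M^{-1}k_x\rangle,
\]
so that $\E\|\xi\|^2\leqslant\sigma^2\,\E\hat V/n$. For the other term, every $g\in H_m$ satisfies
\[
\langle g-f_0,\hat M(g-f_0)\rangle=\mathcal J(g)-\mathcal J(f_0)\leqslant\mathcal J(g).
\]
Hence $\|g-f_0\|^2\leqslant\hat V\mathcal J(g)$, by the Cauchy--Schwarz inequality at each point $x$.

Take for $g$ the Fourier truncation of the extension of $f^\star$ given by (S1), or the extension itself if $m=\infty$. Then $\|g\|_\per\leqslant C\|f^\star\|_{H^s}$. Furthermore,
\[
\sup_{\bar\Omega}|g-f^\star|^2+\|g-f^\star\|_{H^2}^2\leqslant C\lambda\|f^\star\|_{H^s}^2,
\]
because the left-hand side vanishes if $m=\infty$, and is otherwise at most $C(m^{d-2s}+m^{4-2s})\|f^\star\|^2_{H^s}$ with $m$ admissible. Thus $\mathcal J(g)\leqslant C(\lambda\|f^\star\|_{H^s}^2+\|\D(f^\star)\|^2)$ for every design, and $\|g-f^\star\|^2\leqslant C\lambda\|f^\star\|^2_{H^s}$. The triangle inequality concludes the proof. \qed

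\subsection{Two boundary identities}

Let $A_\theta=A-\theta B$, and let $F_\theta u=A_\theta\nu\cdot\nabla u$ be the flux of $u\in H^2(\Omega)$ through $\Gamma$. Define
\[
b(u,v)=\int_\Omega B\nabla u\cdot\nabla v,\qquad R_\theta u=(\D_\theta(u),\,u|_\Gamma),\qquad S_\theta u=(u,\,F_\theta u).
\]
The maps $R_\theta$ and $S_\theta$ take values in $L^2(\Omega)\oplus L^2(\Gamma)$. We abbreviate $b(u)=b(u,u)$.

\begin{lem}[Green's identity for two parameters]
\label{lem:green}
For $u,v\in H^2(\Omega)$ and $\theta,\theta'\in I$,
\[
(\theta-\theta')\,b(u,v)=\langle R_\theta u,S_{\theta'}v\rangle-\langle S_\theta u,R_{\theta'}v\rangle.
\]
\end{lem}

\begin{proof}
Integration by parts gives
\[
\int_\Omega v\,\D_\theta(u)=-\int_\Omega A\nabla u\cdot\nabla v+\theta\,b(u,v)+\int_\Omega quv+\int_\Gamma v\,F_\theta u.
\]
Subtract the same identity with $(u,\theta)$ and $(v,\theta')$ exchanged, and use the symmetry of $A$ and $B$.
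\end{proof}

\begin{lem}[Flux bound without ellipticity]
\label{lem:rellich}
If $\Omega$ is regular, then for all $\theta\in I$ and $u\in H^2(\Omega)$,
\[
\|F_\theta u\|_\Gamma^2\leqslant C\big(\|u\|_{H^1}^2+\|\D_\theta(u)\|^2+\|\nabla_\Gamma u\|_\Gamma^2\big).
\]
\end{lem}

\begin{proof}
Write $\Omega=\Omega_1\times\dots\times\Omega_r$, and let $P_j$ be the projector onto the $j$-th block of coordinates. Let $\nu_j$ be a smooth vector field on $\R^d$ that equals $\nu$ on the face where the $j$-th block lies in $\partial\Omega_j$. The field $V=\sum_jP_jA_\theta\nu_j$ is Lipschitz, uniformly in $\theta\in I$. On the $j$-th face we have $\nu=P_j\nu$. Therefore, almost everywhere on $\Gamma$,
\[
V\cdot\nu=A_\theta\nu\cdot\nu=:a_0.
\]

By density, we may assume that $u$ is smooth up to the boundary. The second derivatives outside $\dv(A_\theta\nabla u)$ cancel in the identity
\begin{equation}
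\dv\Big(2(V\cdot\nabla u)A_\theta\nabla u-(A_\theta\nabla u\cdot\nabla u)V\Big)=2(V\cdot\nabla u)\dv(A_\theta\nabla u)+O(|\nabla u|^2).
\label{eq:rellich}
\end{equation}
On $\Gamma$, write $\nabla u=p\nu+g$ with $g=\nabla_\Gamma u$, and let $F=F_\theta u=a_0p+A_\theta\nu\cdot g$. Since $V-A_\theta\nu$ is tangential,
\[
V\cdot\nabla u=F+(V-A_\theta\nu)\cdot g,\qquad a_0\,A_\theta\nabla u\cdot\nabla u=F^2-(A_\theta\nu\cdot g)^2+a_0\,A_\theta g\cdot g.
\]
The normal component of the field on the left of \eqref{eq:rellich} is thus
\[
F^2+2F\,(V-A_\theta\nu)\cdot g+(A_\theta\nu\cdot g)^2-a_0\,A_\theta g\cdot g\ \geqslant\ \tfrac12F^2-C|g|^2.
\]
It remains to integrate \eqref{eq:rellich} over $\Omega$, using $\dv(A_\theta\nabla u)=\D_\theta(u)-qu$.
\end{proof}

\subsection{Counting near-resonances}

Fix $\lambda\in(0,1]$, and let $\mathcal E_\theta$ be the form $\mathcal E$ associated with $\D_\theta$. Let $Q(u)=\|u-\bar u\|^2$. Denote by $N_\theta(t)$ the number of eigenvalues of $Q$ relative to $\mathcal E_\theta$ that exceed $t$. Since $\|u\|^2\leqslant2Q(u)+2|\Omega|\bar u^2$ and $\bar u^2\leqslant\mathcal E_\theta(u)/|\Gamma|$, summing over an $\mathcal E_\theta$-orthonormal basis gives
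\begin{equation}
\Ne_\theta(\lambda)\leqslant\frac{2|\Omega|}{|\Gamma|}+2\int_0^\infty N_\theta(t)\,dt.
\label{eq:layer}
\end{equation}
We introduce the scales
\[
K_t=(t\lambda)^{-1/(2s)},\qquad G=\lambda^{-1/(2s-1)},\qquad t_{\min}=1/G.
\]
Note that $K_{t_{\min}}=G\geqslant1$. On the span of the eigenvectors counted by $N_\theta(t)$, we have $Q(u)\geqslant K_t^{-2s}\|u\|_{H^s}^2$. Restricting to $\bar u=0$ and using (S2), we get $N_\theta(t)\leqslant CK_t^d$ for $t\leqslant t_{\min}$. Since $d<2s$,
\begin{equation}
\int_0^{t_{\min}}N_\theta(t)\,dt\leqslant CG^{d-1}.
\label{eq:small}
\end{equation}

For $t\geqslant t_{\min}$ and $J\in2^{\mathbb Z}$, consider the cone
\[
\mathcal C_\theta(t,J)=\big\{u\in H^s(\Omega):\ t\,\mathcal E_\theta(u)\leqslant Q(u),\quad J^2Q(u)\leqslant b(u)\leqslant4J^2Q(u)\big\}.
\]
Let $N_\theta(t,J)$ be the largest dimension of a subspace contained in it. On the span of the eigenvectors counted by $N_\theta(t)$, the form $Q$ is positive definite, and so is $b$ by (S3). Diagonalize $b$ relative to $Q$ on this span, and group the eigenvalues into the intervals $[J^2,4J^2)$. This shows that
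\begin{equation}
N_\theta(t)\leqslant\sum_JN_\theta(t,J).
\label{eq:split}
\end{equation}

\begin{lem}[Estimates on the cone]
\label{lem:cone}
Let $t\geqslant t_{\min}$, and let $u\in\mathcal C_\theta(t,J)$ be nonzero. Then $c\leqslant J\leqslant CK_t$, and
\[
\|R_\theta u\|\leqslant\frac{b(u)^{1/2}}{J\sqrt t},\qquad\|S_\theta u\|\leqslant C\Big(\frac{K_t^{2\beta}}{J^\beta}+\frac G{J\sqrt t}\Big)b(u)^{1/2}.
\]
\end{lem}

\begin{proof}
Normalize so that $Q(u)=1$. Then $\mathcal E_\theta(u)\leqslant1/t$ and $J\leqslant b(u)^{1/2}\leqslant2J$. The Poincar\'e inequality in (S3) gives $J\geqslant c$. Since $\|u-\bar u\|_{H^s}\leqslant C\|u\|_{H^s}\leqslant CK_t^s$, (S1) gives $\|u-\bar u\|_{H^j}\leqslant CK_t^j$ for $j=1,2$. In particular, $J\leqslant CK_t$. The bound on $R_\theta u$ follows from $\|R_\theta u\|^2\leqslant\mathcal E_\theta(u)$.

For $S_\theta u$, first note that $\|u\|\leqslant1+Ct^{-1/2}$. If $\beta=1/2$, the trace inequality in (S3), applied to $\nabla u$, gives $\|F_\theta u\|_\Gamma^2\leqslant CJK_t^2$. If $\beta=0$, then (S4) gives
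\[
\|\nabla_\Gamma u\|_\Gamma\leqslant C\lambda^{-\gamma/2}\mathcal E_\theta(u)^{1/2}\leqslant CGt^{-1/2},
\]
and Lemma~\ref{lem:rellich} gives $\|F_\theta u\|_\Gamma\leqslant C(J+Gt^{-1/2})$. Since $J\geqslant c$, $K_t\geqslant c$, and $G\geqslant1$, in both cases $\|S_\theta u\|\leqslant C(J^{1-\beta}K_t^{2\beta}+Gt^{-1/2})$. This is the claim, because $b(u)^{1/2}\geqslant J$.
\end{proof}

The next proposition is the key step. It says that well-separated parameters share one budget of near-resonances.

\begin{prop}[Joint count along the pencil]
\label{prop:count}
There is a constant $C_0$ with the following property. Let $t\geqslant t_{\min}$, $J\in2^{\mathbb Z}$, and
\[
\eta(t,J)=C_0\Big(\frac{K_t^{2\beta}}{J^{1+\beta}\sqrt t}+\frac G{J^2t}\Big).
\]
If $\theta_1,\dots,\theta_p\in I$ are $\eta(t,J)$-separated, then $\sum_{i=1}^pN_{\theta_i}(t,J)\leqslant C\ell J^d$.
\end{prop}

\begin{proof}
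Let $W_i\subseteq\mathcal C_{\theta_i}(t,J)$ be finite-dimensional subspaces, and set $r=\sum_i\dim W_i$. We may assume that $r\geqslant1$, so that $c\leqslant J\leqslant CK_t\leqslant CG$. For any $u_i\in W_i$, Lemma~\ref{lem:green} gives
\[
\sum_{i\neq j}b(u_i,u_j)=2\sum_{i\neq j}\frac{\langle R_{\theta_i}u_i,S_{\theta_j}u_j\rangle}{\theta_i-\theta_j}.
\]
By \eqref{eq:mv} and Lemma~\ref{lem:cone}, the right-hand side is at most $(C/C_0)\sum_ib(u_i)$. For $C_0$ large enough, we obtain
\begin{equation}
b\Big(\sum_iu_i\Big)\leqslant2\sum_ib(u_i).
\label{eq:bessel}
\end{equation}

By (S3), the space $\{v\in H^1(\Omega):\bar v=0\}$ is a Hilbert space for $b$. Let $\mathcal T$ be the positive operator on it defined by $b(\mathcal Tv,v)=\|v\|^2$. By (S2), its $k$-th eigenvalue is at most $Ck^{-2/d}$.

Choose a $b$-orthonormal basis of each $W_i$, and subtract from each basis vector its boundary average. This changes neither $b$ nor $Q$, and it produces vectors $v_1,\dots,v_r$ of the above space with $\|v_k\|^2\geqslant1/(4J^2)$. By \eqref{eq:bessel}, their Gram matrix for $b$ has norm at most $2$. The operator $\mathcal F=\sum_kb(\cdot,v_k)v_k$ has the same nonzero eigenvalues as this matrix. Hence $\mathcal F\preceq2\Pi$, where $\Pi$ is an orthogonal projector of rank at most $r$. Consequently,
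\[
\frac r{4J^2}\leqslant\sum_{k=1}^r\|v_k\|^2=\operatorname{tr}(\mathcal T\mathcal F)\leqslant2\operatorname{tr}(\mathcal T\Pi)\leqslant C\sum_{k=1}^rk^{-2/d}.
\]
If $d\geqslant3$, the last sum is at most $Cr^{1-2/d}$, so $r\leqslant CJ^d$. If $d=2$, we get $r\leqslant CJ^2(1+\log r)$. This implies $r\leqslant CJ^4$, and then $r\leqslant CJ^2\log(2+J)\leqslant C\ell J^2$.
\end{proof}

\begin{lem}[Parameters with many near-resonances]
\label{lem:content}
For $t\geqslant t_{\min}$ and $y>0$,
\[
\Hc\big(\{\theta\in I:N_\theta(t)\geqslant y\}\big)\leqslant C\ell^3\,\frac{w_1(t)+w_2(t)}y,
\]
where $w_1(t)=K_t^{d-\alpha(1-\beta)}t^{-\alpha/2}$ and $w_2(t)=K_t^{d-2\alpha}(G/t)^\alpha$.
\end{lem}

\begin{proof}
Fix $J$ and $y'>0$, and partition $\R$ into consecutive intervals of length $\eta(t,J)$. In each interval that meets $\{\theta\in I:N_\theta(t,J)\geqslant y'\}$, select a point of this set. The points selected in even-numbered intervals are $\eta(t,J)$-separated, and so are those selected in odd-numbered ones. By Proposition~\ref{prop:count}, at most $C\ell J^d/y'$ intervals meet the set. Its content is therefore at most $C\ell J^d\eta(t,J)^\alpha/y'$.

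By Lemma~\ref{lem:cone}, only the dyadic $J\in[c,CK_t]$ contribute to \eqref{eq:split}, and there are at most $C\ell$ of them. For these values, $J^d\eta(t,J)^\alpha\leqslant C(w_1(t)+w_2(t))$, because the exponents $d-\alpha(1+\beta)$ and $d-2\alpha$ of $J$ are nonnegative. Finally, $N_\theta(t)\geqslant y$ forces $N_\theta(t,J)\geqslant y/(C\ell)$ for one such $J$. Summing over $J$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}

Let $T=\lambda^{-\tau/(s+\tau)}$, so that $K_T=\lambda^{-1/(2(s+\tau))}$ and $T=K_T^{2\tau}$. We need two comparisons:
\begin{equation}
G^{d-1}\leqslant T\qquad\text{and}\qquad G\leqslant K_T^{\tau+1}.
\label{eq:compare}
\end{equation}
The first holds because $s\geqslant d$ and $\tau\geqslant d-1$ give $\frac{d-1}{2s-1}\leqslant\frac{d-1}{s+d-1}\leqslant\frac\tau{s+\tau}$. The second follows from $2(s+\tau)\leqslant(2s-1)(\tau+1)$, which is equivalent to $\tau(2s-3)\geqslant1$.

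By \eqref{eq:tau}, $w_1(T)=K_T^{d-\alpha(\tau+1-\beta)}=1$. Hence $w_1(t)=(T/t)^{p_1}$, where
\[
p_1=\frac{d-\alpha(1-\beta)}{2s}+\frac\alpha2\in\Big[\frac\alpha2,1\Big].
\]
Similarly, $w_2(t)=w_2(T)(T/t)^{p_2}$ with $p_2\geqslant\alpha$. By \eqref{eq:compare},
\[
w_2(T)\leqslant K_T^{d-\alpha(\tau+1)}\leqslant1\qquad\text{and}\qquad t_{\min}w_2(t_{\min})=G^{d-1}\leqslant T.
\]
The function $t\mapsto tw_2(t)$ is monotone, so it is at most $T$ on $[t_{\min},T]$. Treating $t\leqslant T$ and $t\geqslant T$ separately, we conclude that
\begin{equation}
\forall t\in[t_{\min},zT],\qquad t\,\big(w_1(t)+w_2(t)\big)\leqslant2Tz^{1-\alpha/2}.
\label{eq:w}
\end{equation}

Let $t_j=2^{-j}zT$ for $0\leqslant j\leqslant j_1$, where $j_1$ is defined by $t_{j_1}\in[t_{\min},2t_{\min})$. Since $z$, $T$, and $G$ lie in $[1,1/\lambda]$, we have $0\leqslant j_1\leqslant C\ell$. Consider
\[
Z(\lambda,z)=\bigcup_{j=0}^{j_1}\{\theta\in I:N_\theta(t_j)\geqslant2^j\}.
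\]
As $2^j=zT/t_j$, Lemma~\ref{lem:content} and \eqref{eq:w} give $\Hc(Z(\lambda,z))\leqslant C\ell^4z^{-\alpha/2}$.

Now let $\theta\in I\setminus Z(\lambda,z)$. The function $N_\theta$ is nonincreasing and integer-valued, and $N_\theta(t_0)<1$, so it vanishes on $[t_0,\infty)$. Using \eqref{eq:small} and \eqref{eq:compare},
\[
\int_0^\infty N_\theta(t)\,dt\leqslant2\int_0^{t_{\min}}N_\theta(t)\,dt+\sum_{j=1}^{j_1}(t_{j-1}-t_j)2^j\leqslant CT+j_1zT.
\]
Together with \eqref{eq:layer}, this proves (i).

For (ii), apply (i) with $\lambda=2^{-i}$ and $z=\ell^{12/\alpha}$, which is allowed for $i$ large. The exceptional sets have content at most $Ci^{-2}$. By countable subadditivity, their limit superior $Z_\alpha$ has content zero. For $\theta\notin Z_\alpha$, we obtain $\Ne_\theta(\lambda)\leqslant CT\ell^{1+12/\alpha}\leqslant CT\ell^{13/\alpha}$ for all small dyadic $\lambda$. Since $\Ne_\theta$ is finite and nonincreasing, the bound extends to all $\lambda\in(0,1]$ with a constant $C_\theta$. \qed

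\subsection{Proof of Corollary~\ref{cor:const}}
\label{app:const}

Call a constant-coefficient operator \emph{good} if it satisfies the bound of Theorem~\ref{thm:dim}(ii) with $\alpha=1$. By Proposition~\ref{prop:oracle}, it suffices to show that almost every operator is good.

Changing the coefficients by at most $h$ changes $\mathcal E(u)^{1/2}$ by at most $Ch\lambda^{-1/2}\mathcal E(u)^{1/2}$. Thus $\Ne_\D(\lambda)$ is continuous in the coefficients. Goodness can be tested on dyadic $\lambda$, so the good operators form a Borel set.

Consider first the operators $\dv(A\nabla\cdot)+q$. By Theorem~\ref{thm:dim}, almost every point of each line $\{(A-\theta\,\Id,q):\theta\in\R\}$ is good. By Fubini's theorem, almost every pair $(A,q)$ is good. The same argument applies within the space of diagonal $A$ with $q=0$.

Finally, suppose that $A$ is invertible, and let $w=-A^{-1}v/2$. Then
\[
\D(e^{w\cdot x}u)=e^{w\cdot x}\big(\dv(A\nabla u)+qu\big),\qquad q=c-\tfrac14\,v\cdot A^{-1}v.
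\]
Multiplication by $e^{w\cdot x}$ changes point values, and each norm in $\mathcal E$, by factors bounded above and below. So $\D$ is good if and only if $(A,q)$ is. For fixed $v$, the map $(A,c)\mapsto(A,q)$ preserves Lebesgue measure, and the result follows. \qed

\section{Proofs of the lower bounds}

In this appendix, the constants may depend on $a$, $\theta$, $\alpha$, $s$, $d$, and $\sigma$. For $k\in(\mathbb N^\star)^d$, we write $|k|$ for the Euclidean norm and $P_a(k)=\sum_ia_ik_i^2$.

\subsection{Small divisors}

\begin{lem}[From a small divisor to a lower bound]
\label{lem:twopoint}
Let $a\in U$. There is $c>0$ such that, if $0<\rho\leqslant c$ and $|P_a(k)|\leqslant\rho|k|$, then
\[
\mathscr M_n(a)\geqslant c\min\big(|k|^{-2s},(n\rho^2)^{-1}\big).
\]
\end{lem}

\begin{proof}
Permuting the coordinates, we may assume that $k_1=\max_ik_i$. For $\rho$ small enough, the relation $\omega^2=k_1^2-P_a(k)/a_1$ defines $\omega>0$ with $|\omega-k_1|\leqslant C\rho\leqslant1/2$. The function
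\[
u(x)=\sin(\pi\omega x_1)\prod_{i=2}^d\sin(\pi k_ix_i)
\]
solves $\sum_ia_i\partial_i^2u=0$, and it satisfies $\|u\|\geqslant c$ and $\|u\|_{H^s}\leqslant C|k|^s$. It vanishes on every face except $\{x_1=1\}$, where $|u|\leqslant C\rho$.

Let $h=c\min(|k|^{-s},(\rho\sqrt n)^{-1})$ with $c$ small. Both $0$ and $hu$ belong to the class, and the Kullback--Leibler divergence between the two laws of the sample is at most $Cnh^2\rho^2\leqslant1$. The two-point method \citep[Theorem 2.2]{tsybakov} gives $\mathscr M_n(a)\geqslant ch^2$.
\end{proof}

The next lemma is a quantitative Oppenheim statement for generic diagonal forms. Results of this kind are known \citep[see][]{bdkl,bourgain}, and we prove the version we need.

\begin{lem}[Small divisors at every scale]
\label{lem:dioph}
For almost every $a\in U$, and for every $a\in U$ if $d=2$, there is $C$ with the following property. For each large dyadic $K$, some $k\in(\mathbb N^\star)^d$ satisfies
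\[
|k|\leqslant CK\qquad\text{and}\qquad|P_a(k)|\leqslant C|k|\,K^{1-d}\log^2K.
\]
\end{lem}

\begin{proof}
If $d=2$, write $P_a(k)=a_1(k_1-\chi k_2)(k_1+\chi k_2)$ with $\chi>0$. Dirichlet's theorem gives integers $k_1$ and $1\leqslant k_2\leqslant K$ with $|k_1-\chi k_2|\leqslant1/K$. Moreover, $k_1\geqslant1$ once $K>1/\chi$. This proves the claim.

Let $d\geqslant3$. It suffices to work near a fixed $a^\circ\in U$. Choose $y^\circ\in(0,\infty)^d$ with $\sum_ia_i^\circ(y_i^\circ)^2=0$, and a compact box $\mathcal Y\subseteq(0,\infty)^d$ containing $y^\circ$ in its interior. Set $\Lambda=\mathbb Z^d\cap K\mathcal Y$, $v_k=(k_i^2/K^2)_{1\leqslant i\leqslant d}$, and
\[
\varphi_\delta=\frac{\mathbf 1_{[-\delta,\delta]}}{2\delta},\qquad\Phi_\delta(a)=K^{-d}\sum_{k\in\Lambda}\varphi_\delta(a\cdot v_k),\qquad\delta_0=K^{-1/2},\qquad\delta_1=K^{-d}\log^2K.
\]
We compare $\Phi_{\delta_1}$ with $\Phi_{\delta_0}$ by a second moment argument.

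\emph{The coarse count.} For $a$ in a small neighborhood $\mathcal U$ of $a^\circ$ and $(y_2,\dots,y_d)$ near $(y_2^\circ,\dots,y^\circ_d)$, the equation $\sum_ia_iy_i^2=0$ has a root $y_1$ near $y_1^\circ$. So, for large $K$, there are at least $cK^{d-1}$ choices of $(k_2,\dots,k_d)$, each with at least $cK^{1/2}$ choices of $k_1$, such that $k\in\Lambda$ and $|a\cdot v_k|\leqslant\delta_0$. Hence $\Phi_{\delta_0}\geqslant c$ on $\mathcal U$.

\emph{Correlations.} Let $W\geqslant\mathbf 1_{\mathcal U}$ be smooth with compact support. Set $\psi=\varphi_{\delta_1}-\varphi_{\delta_0}$ and
\[
I_{k,k'}=\int\psi(a\cdot v_k)\,\psi(a\cdot v_{k'})\,W(a)\,da,\qquad\gamma_{k,k'}=|v_k\wedge v_{k'}|.
\]
Since $c\leqslant|v_k|\leqslant C$, bounding one factor by its supremum gives $|I_{k,k'}|\leqslant C/\delta_1$. If $\gamma=\gamma_{k,k'}>0$, the map $a\mapsto(a\cdot v_k,a\cdot v_{k'})$ has singular values of orders $1$ and $\gamma$. It therefore sends $W(a)\,da$ to a density bounded by $C/\gamma$, with gradient bounded by $C/\gamma^2$. The function $\psi$ has integral zero, $L^1$-norm at most $2$, and support in $[-\delta_0,\delta_0]$. Thus
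\[
|I_{k,k'}|\leqslant C\min(\gamma^{-1},\delta_0\gamma^{-2})\leqslant C\delta_0^{1/2}\gamma^{-3/2}.
\]

\emph{Nearly parallel pairs.} If $\gamma_{k,k'}\leqslant g$, then factoring $k_1^2k_i'^2-k_i^2k_1'^2$ gives $|k_1k_i'-k_ik_1'|\leqslant CgK^2$ for $2\leqslant i\leqslant d$. Fix $(k_1,k_1')$ with greatest common divisor $h$. The integer $k_1k_i'-k_ik_1'$ is a multiple of $h$. Each of its values is taken by at most $Ch$ pairs $(k_i,k_i')$, since two such pairs differ by a multiple of $(k_1,k_1')/h$. This leaves at most $C(gK^2+h)$ choices for each $i$. As $d\geqslant3$,
\[
\#\{(k,k')\in\Lambda^2:\gamma_{k,k'}\leqslant g\}\leqslant C\sum_{h\leqslant CK}\frac{K^2}{h^2}(gK^2+h)^{d-1}\leqslant C\big(K^{2d}g^{d-1}+K^d\big).
\]

\emph{Conclusion.} At most $CK^d$ pairs satisfy $\gamma_{k,k'}\leqslant K^{-d/(d-1)}$, and for them we use the first bound on $I_{k,k'}$. For the other pairs, we use the second bound and sum over dyadic ranges of $\gamma_{k,k'}$. We obtain
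\[
\int_{\mathcal U}|\Phi_{\delta_1}-\Phi_{\delta_0}|^2\leqslant K^{-2d}\sum_{k,k'}|I_{k,k'}|\leqslant\frac{CK^{-d}}{\delta_1}+C\delta_0^{1/2}\sum_{g\in2^{\mathbb Z},\ g\leqslant C}g^{d-5/2}\leqslant\frac C{\log^2K}.
\]
So $\{a\in\mathcal U:\Phi_{\delta_1}(a)=0\}$ has measure at most $C/\log^2K$, which is summable over dyadic $K$. By the Borel--Cantelli lemma, for almost every $a\in\mathcal U$ and all large dyadic $K$, some $k\in\Lambda$ satisfies $|P_a(k)|\leqslant K^2\delta_1$. Since $cK\leqslant|k|\leqslant CK$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For (i), apply Lemma~\ref{lem:dioph} with a dyadic $K$ of order $(n\log^4n)^{1/(2(s+d-1))}$. Then apply Lemma~\ref{lem:twopoint} with $\rho=CK^{1-d}\log^2K$. Since $n\rho^2\leqslant CK^{2s}$, we get $\mathscr M_n(a)\geqslant cK^{-2s}$, which is the claim.

For (ii), we use the mass transference principle of \citet[Theorems 2 and 3]{bv} in the following form. Let $\theta_j$ be points of a compact interval, let $r_j\to0$, and let $\alpha\in(0,1)$. If almost every point of the interval is within $r_j$ of $\theta_j$ for infinitely many $j$, then the set of points within $r_j^{1/\alpha}$ of $\theta_j$ for infinitely many $j$ has infinite $\alpha$-dimensional Hausdorff measure.

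Let $I_a=[\min_ia_i,\max_ia_i]$. By Fubini's theorem, for almost every $a$, the conclusion of Lemma~\ref{lem:dioph} holds at $a-\theta\mathbf 1$ for almost every $\theta\in I_a$. Fix such an $a$, with $I_a$ of positive length, and set $\theta_k=P_a(k)/|k|^2\in I_a$. Then
\[
P_{a-\theta\mathbf 1}(k)=|k|^2(\theta_k-\theta).
\]
If $\theta$ is none of the countably many $\theta_k$, the vectors supplied by Lemma~\ref{lem:dioph} satisfy $|k|\to\infty$ as $K\to\infty$. Using $K\geqslant|k|/C$, we see that almost every $\theta\in I_a$ satisfies $|\theta-\theta_k|\leqslant|k|^{-d}\log^3|k|$ for infinitely many $k$. By mass transference, the set of $\theta\in I_a$ such that
\[
|\theta-\theta_k|\leqslant|k|^{-d/\alpha}\log^{3/\alpha}|k|\quad\text{for infinitely many }k
\]
has infinite $\alpha$-dimensional Hausdorff measure. Remove from it the points $a_1,\dots,a_d$, so that $a-\theta\mathbf 1\in U$.

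For such $\theta$ and $k$, with $|k|$ large, apply Lemma~\ref{lem:twopoint} with $\rho=|k|^{-\tau}\log^{3/\alpha}|k|$ and $n=\lceil|k|^{2s}\rho^{-2}\rceil$. Then $|k|^{2(s+\tau)}$ is of order $n\log^{6/\alpha}n$, and
\[
\mathscr M_n(a-\theta\mathbf 1)\geqslant c|k|^{-2s}\geqslant c\,(n\log^{6/\alpha}n)^{-s/(s+\tau)}.
\]
This holds for infinitely many $n$, which proves (ii). \qed

\end{document}
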